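# The Dependence of Potential Reduction on the Condition Number for the P-Matrix Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** linear complementarity, P-matrix, potential function, exact line search, handicap, lower bound

**Abbreviated title:** Potential reduction and the condition number

**Abstract.** The algorithm of Kojima, Megiddo and Ye solves a linear complementarity problem (LCP) with a P-matrix by scaled gradient steps on
$$f(x,y)=\rho\ln x^Ty-\sum\ln x_jy_j .$$
Its iteration bound is proportional to the reciprocal of an eigenvalue. Over central scalings, the infimum of this eigenvalue is $1/(1+2\kappa)$, where $\kappa$ is the handicap of the matrix. We determine how far the dependence on this parameter can be improved.

Let $\rho=2n$, allow any initial interior point with $f\le\rho\ln n$, and stop when $x^Ty\le1$. For every $\delta\in(0,1)$ there is a $c>0$ such that, for large $n$ and all $\kappa\ge2$, the worst-case number of iterations lies between
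$$c\min\{\kappa^{1-\delta},\ 2^{cn}\sqrt\kappa\}\qquad\text{and}\qquad\min\{O(n(n+\kappa)\log n),\ 2^{O(n)}\sqrt\kappa\log\kappa\}.$$
This holds both for the predetermined step and for *exact line search*. Thus the exponent of $\kappa$ is $1/2$ in every large fixed dimension, and it is $1$ if the bound must be polynomial in $n$.

The lower bound $\kappa^{1-\delta}$ also holds for the standard Newton direction of potential reduction, with any step sizes that do not increase $f$. Hence the $\mathrm{poly}(n)\sqrt{1+\kappa}$ bound recently proved for path following extends to neither algorithm from such initial points.

## 1. Introduction

Let $M\in R^{n\times n}$ be a P-matrix, that is, a matrix with positive principal minors, and let $q\in R^n$. The LCP asks for a solution of
$$y=Mx+q,\qquad x,y\ge0,\qquad x^Ty=0 .$$
A point $z=(x,y)>0$ with $y=Mx+q$ is called *interior*. It is *$\epsilon$-complementary* if $x^Ty\le\epsilon$.

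Kojima, Megiddo and Ye [11] asked whether such a point can be found in time polynomial in the input size and $\log(1/\epsilon)$. Their algorithm takes $O(n\log(n/\epsilon)/\lambda^*)$ iterations, where $\lambda^*$ bounds from below an eigenvalue associated with the iterates. The question studied here is whether the reciprocal of the eigenvalue belongs to the algorithm or only to its analysis. Line search makes this question difficult, since a small gradient does not by itself prevent a long step.

Section 2 expresses the eigenvalue in terms of the handicap $\kappa$. Section 3 shows that in fixed dimension the algorithm depends only on $\sqrt\kappa$, up to a logarithm. Sections 4–8 construct problems on which $f$ has an exponentially long valley of exponentially small slope. The main step is to prove that exact line search keeps zigzagging across this valley. The number of iterations is then nearly the *square* of its length.

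The examples have triangular matrices, so they limit the algorithms and say nothing about the hardness of the problem. Their initial points are part of the construction. These points satisfy the initial potential bound used in [11], and $x_jy_j\ge x^Ty/(5n)$, but they are not on the central path.

Bounds linear in $\kappa$ go back to Kojima, Megiddo, Noma and Yoshise [10]. Ma, Végh and Vladu [13] recently obtained $O(n^{9/8}\sqrt{1+\kappa})$ path-following iterations per halving of the gap. E.-Nagy and Végh [8] reduce $\kappa$ by rescaling the rows, which the algorithms studied here do not do. De Klerk and E.-Nagy [7] and Hansen and Ibsen-Jensen [9] showed that the parameters in these bounds can be exponentially large, which does not bound the number of iterations from below. Iteration lower bounds for linear programming appear in [2, 4], for pivoting on triangular LCPs in [15], and for exact line search on specially constructed smooth functions in [5].

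Several ideas are borrowed. Section 3 adapts the estimates of near-critical values of Yomdin [18] and the talweg method of D'Acunto and Kurdyka [6]. Section 4 uses iterated folding, as in Telgarsky [16], and Barron's Fourier argument [3]. Section 6 proves a nonquadratic version of a monotonicity property discovered by Akaike [1].

## 2. The algorithms and an invariant condition number

Products and quotients of vectors are taken componentwise, and $e$ is a vector of ones. At an interior point $z$, let
$$w=xy,\qquad\mu=\frac{e^Tw}{\rho},\qquad\pi=\frac{w}{e^Tw},\qquad g=\frac w\mu-e,\qquad h=(g,g).$$
With $X=\mathrm{diag}(x)$ and $Y=\mathrm{diag}(y)$, the point $z(e+v)$ satisfies the equations of the LCP exactly when $v$ lies in
$$\Omega_z=\{v=(a,b):Yb=MXa\}.$$
Write $\sigma(v)=a+b$. Let $P_z$ be the orthogonal projection on $\Omega_z$, and put
$$d=P_zh,\qquad\gamma=\|d\| .$$

The *gradient algorithm* [11] moves to $z(e-td)$. The step is either *predetermined*, $t=\min\{1/(2\rho+4),\,1/(2\|d\|_\infty)\}$, or found by *exact line search*, that is, by minimizing $f$ over the interior points of the ray. If $f$ is unbounded below there, the algorithm moves to an $\epsilon$-complementary point and stops.

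The *Newton algorithm* [10, 12] uses the direction given by $Y\Delta x+X\Delta y=\mu e-w$ and $\Delta y=M\Delta x$. Thus it moves to $z(e+v)$, where $v\in\Omega_z$ and $\sigma(v)=t(\mu/w-e)$. We allow any $t>0$ for which the new point is interior and $f$ does not increase.

**Fact 2.1** ([11], Sections 2 and 4). *We have $\gamma\le\sqrt2\rho$ and $f\ge(\rho-n)\ln x^Ty+n\ln n$. With either step rule, the gradient algorithm reduces $f$ by at least $\gamma^2/(6\rho+8)$.*

For $v=(a,b)\in R^{2n}$ with $v>-e$, define
$$\phi_z(v)=f(z(e+v))-f(z)=\rho\ln\sum_j\pi_j(1+a_j)(1+b_j)-\sum_i\ln(1+v_i).$$
For $\|v\|\le1/2$, the derivatives of $\phi_z$ of orders one to four have norm $O(\rho)$. They are also $O(\rho)$-Lipschitz in $\pi$ for the $\ell_1$ norm. We have $\nabla\phi_z(0)=h$ and
$$\phi_z''(0)[v,v]=\sum_j(1+g_j)\sigma_j^2-\rho(\pi^T\sigma)^2-\sum_jg_j(a_j^2+b_j^2).\tag{1}$$

If $z'=z(e+v)$ with $v\in\Omega_z$ and $\|v\|\le1/2$, then $\Omega_{z'}=\Omega_z/(e+v)$. Hence $\|P_{z'}-P_z\|=O(\|v\|)$, and
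$$\phi_z'(v)[v']=d(z')^T\frac{v'}{e+v}\qquad(v'\in\Omega_z),\tag{2}$$
$$d(z')=P_z\nabla\phi_z(v)+O\big(\|v\|\,\|P_z\nabla\phi_z(v)\|\big).\tag{3}$$

The eigenvalue used in [11] is the smallest one of $(I+M')(I+M'^TM')^{-1}(I+M'^T)$, where $M'=Y^{-1}MX$. Equivalently,
$$\lambda(X,Y)=\min_{0\ne v\in\Omega_z}\frac{\|\sigma(v)\|^2}{\|v\|^2}.$$
It is defined for all positive diagonal $X,Y$, and $\gamma^2\ge\lambda(X,Y)\|g\|^2$.

**Definition 2.2.** Let $\lambda^\circ(M)=\inf\{\lambda(X,Y):XY=I\}$. For $u\in R^n$, let $\Sigma^+(u)$ and $\Sigma^-(u)$ be the sums of the absolute values of the positive and of the negative numbers among the $u_j(Mu)_j$. The *handicap* $\kappa(M)$ is the least $\kappa\ge0$ such that $\Sigma^-(u)\le(1+4\kappa)\Sigma^+(u)$ for all $u$.

The handicap of a P-matrix is finite [10], and $\kappa(M^T)=\kappa(M)$ [17]. The following identity is a close relative of [13, Theorem 1.1].

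**Proposition 2.3.** *For a P-matrix, $\lambda^\circ(M)=1/(1+2\kappa(M))$. Moreover, $\lambda(X,Y)\ge\lambda^\circ(M)\min_jw_j/\max_jw_j$.*

*Proof:* If $XY=I$, then $v=(X^{-1}u,XMu)$ for some $u$, and
$$\|\sigma(v)\|^2/\|v\|^2=1+2(\Sigma^+-\Sigma^-)/\|v\|^2 .$$
For fixed $u\neq0$ and varying $X$, the number $\|v\|^2$ has infimum $2(\Sigma^++\Sigma^-)$ and is unbounded above. The infimum of the quotient is therefore $\min\{1,2\Sigma^+/(\Sigma^++\Sigma^-)\}$. Minimizing over $u$ gives the first claim. For the second, apply the first to $(\sqrt w\,a,\sqrt w\,b)$ and the scalings $x/\sqrt w$, $y/\sqrt w$. ∎

**Remark 2.4.** The parameter $\lambda^*$ of [11] has to be understood as a minimum over feasible points in a level set of $f$, as in the compactness argument given there. The constraints $e^TXYe\ge\epsilon$ and $X_{jj}Y_{jj}\le n^2$ alone give infimum zero for every nondiagonal $M$. To see this, choose $u$ and $j$ with $u_j=1=-(Mu)_j$, put $X_{jj}=Y_{jj}=1$, let the other diagonal entries grow, and multiply $X$ and $Y$ by a common scalar. We use $\lambda^\circ$, or equivalently $\kappa$, because it depends on $M$ alone. At all the iterates counted in our lower bounds, $\lambda(X,Y)\ge\lambda^\circ/\rho$.

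## 3. Upper bounds

In this section $M$ is a P-matrix with handicap $\kappa$, and $\rho=2n$. The first estimate adapts [11, Proposition 7.1].

**Proposition 3.1.** *At every interior point, $\gamma^2\ge\min\{1/16,\ n/(24(1+4\kappa))\}$.*

*Proof:* Suppose $\gamma\le1/4$, and write $d=(a,b)$. Since $h-d\perp\Omega_z$, there is a $u$ with $g-a=-XM^Tu$ and $g-b=Yu$. Hence
$$c_j:=\frac{(g_j-a_j)(g_j-b_j)}{1+g_j}=-\mu\,u_j(M^Tu)_j .$$
If $c_j<0$, then $g_j$ lies between $a_j$ and $b_j$, and $|c_j|\le(a_j-b_j)^2/3$. The negative $c_j$ therefore have total absolute value at most $\gamma^2$.

If $g_j\ge1/2$, then $c_j\ge g_j/12$. As $e^Tg=n$, the positive $c_j$ add up to at least $n/24$. Now use $\kappa(M^T)=\kappa$. ∎

The next lemma shows that the gradient is small on few levels of $f$.

**Lemma 3.2.** *Fix $z^0>0$ and $R,\tau>0$. The values of $f$ at the interior points with $\gamma<\tau$ and $|\ln(z_i/z_i^0)|<R$ for all $i$ form a set of measure at most $2^{O(n)}R\tau$.*

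*Proof:* Regard $z$, $g$ and $f$ as functions of $x$. Put
$$Q(x,u)=\|g+XM^Tu\|^2+\|g-Yu\|^2,$$
so that $\gamma^2=\min_uQ(x,u)$. Let $U\subset R^{2n}$ be the bounded open set on which the $4n+1$ functions
$$\tau^2-Q,\qquad z_i-e^{-R}z_i^0,\qquad e^Rz_i^0-z_i$$
are positive, and let $\psi$ be the sum of their logarithms. We have to measure $f(U)$.

By Sard's theorem, the map $(x,u,\nu)\mapsto\nu\nabla f-\nabla\psi$ from $U\times R$ to $R^{2n}$ has a regular value $\ell$; here $\nu$ ranges over the reals. The preimage $\mathcal C$ of $\ell$ is a smooth one-dimensional manifold.

On each nonempty level set of $f$ in $U$, the function $\psi+\ell^T(x,u)$ attains a maximum. Since $\nabla f\ne0$ by Proposition 3.1, Lagrange's condition gives a point of $\mathcal C$ on that level. Therefore
$$\mathrm{meas}\,f(U)\le\int_{\mathcal C}|df|\le\tau\sum_i\int_{\mathcal C}|d\ln z_i|=\tau\sum_i\int_{-R}^R\#\big(\mathcal C\cap\{z_i=e^sz_i^0\}\big)\,ds .$$

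For almost every $s$, the points being counted are isolated, again by Sard's theorem. Introduce new unknowns for $1/x^Ty$ and for the reciprocals of the $4n+1$ functions above. The points become isolated real solutions of polynomial equations of bounded degree in $O(n)$ unknowns. A real variety in $N$ unknowns, defined by equations of degree at most $b$, has at most $b(2b-1)^{N-1}$ connected components [14]. So the integrand is $2^{O(n)}$. ∎

**Theorem 3.3.** *Let $\rho=2n$, $f(z^0)\le\rho\ln n$ and $0<\epsilon\le1$. With either step rule, the gradient algorithm finds an $\epsilon$-complementary point within*
$$\min\Big\{O\big(n(n+\kappa)\log\tfrac{2n}\epsilon\big),\ \ 2^{O(n)}\sqrt{1+\kappa}\,\log\tfrac{2+\kappa}\epsilon\Big\}$$
*iterations.*

*Proof:* The first bound follows from Fact 2.1 and Proposition 3.1.

For the second, consider an iterate with $x^Ty>\epsilon$. Fact 2.1 gives $x^Ty\le n$. Also $\sum\ln w_j\ge2n\ln(\epsilon/n)$, so $|\ln w_j|=O(n\log(2n/\epsilon))$ for each $j$.

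Since $(x_j-x_j^0)(y_j-y_j^0)\le w_j+w_j^0$, the definition of $\kappa$, applied to $x-x^0$, gives
$$x^Ty^0+y^Tx^0\le2n(1+4\kappa).$$
Thus $x_j/x_j^0$ and $y_j/y_j^0$ are at most $2n(1+4\kappa)/w_j^0$, and their product is $w_j/w_j^0$. It follows that $|\ln(z_i/z_i^0)|\le R-1$, with $R=O(n\log(2n/\epsilon)+\log(2+\kappa))$.

Consider an iteration with $\tau/2<\gamma\le\tau$, and the points $z(e-td)$ for $0\le t\le c/n$. If $c$ is a small absolute constant, (3) shows that these points satisfy the conditions of Lemma 3.2 with $2\tau$ in place of $\tau$. By Taylor's formula, $f$ takes on them every value in the interval $(f(z)-c\gamma^2/(2n),\,f(z))$.

For $c\le1/10$, the intervals of different iterations are disjoint, by Fact 2.1. Hence there are at most $2^{O(n)}R/\tau$ such iterations. Sum over the powers of two $\tau$ permitted by Proposition 3.1. ∎

## 4. Suitable networks

If $x_j,y_j>0$ and $y_j-x_j=\ell_j$, then $x_j+y_j=(\ell_j^2+4w_j)^{1/2}$. A complementary pair thus computes a smoothed absolute value. We use such pairs to wind a circle around itself.

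**Definition 4.1.** A *network* has an input vector $\eta$ and units $j=1,\dots,p$. Unit $j$ has an argument $\ell_j$, which is an affine function of $\eta,o_1,\dots,o_{j-1}$, and a value $o_j=(\ell_j^2+4)^{1/2}$. The output is an affine function of $o_1,\dots,o_p$.

Delete all constant terms and replace the rule for $o_j$ by $o_j=c_j\ell_j$. The largest norm of the resulting linear map, over $c\in[-1,1]^p$, is the *gain* of the network. We denote by $\mathcal A(\Gamma)$ the class of maps that, on every compact set, are $C^1$ limits of networks of gain at most $\Gamma$.

Bounds on gains multiply under composition, including composition with an affine map. They add when maps are added or placed side by side.

**Proposition 4.2.** *The cosine belongs to $\mathcal A(2)$. Every smooth map with compact support belongs to $\mathcal A(\Gamma)$ for some finite $\Gamma$.*

*Proof:* In this proof and the next, $\pi$ has its usual meaning. The $C^1$ function
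$$c(t)=-\tfrac12\int_0^\pi|t-b|\cos b\,db$$
equals $\cos t$ on $[0,\pi]$ and is constant on each side of this interval. Replace $|t|$ by $|t|_R=R^{-1}(R^2t^2+4)^{1/2}$, which is a network of gain one, and replace the integral by a Riemann sum. Since $\frac12\int_0^\pi|\cos b|\,db=1$, this shows that $c\in\mathcal A(2)$.

Let $F$ be the result of applying $t\mapsto|t|$ and then $t\mapsto|t-2^i\pi|$ for $i=r,r-1,\dots,0$. On $[-2^{r+1}\pi,2^{r+1}\pi]$ we have $\cos t=-c(F(t))$. Smoothing every absolute value gives a network $F_R$ of gain one, with $|F_R'|\le1$.

As $R\to\infty$, $F_R\to F$ uniformly, and $F_R'\to F'$ uniformly outside any neighborhood of the multiples of $\pi$. At those multiples, $c'(F(t))=0$. Hence $-c\circ F_R\to\cos$ in $C^1$ on the interval. As $r$ is arbitrary, the first claim follows.

A smooth map with compact support is a Fourier integral of the functions $\cos\omega^T\eta$ and $\sin\omega^T\eta$, with rapidly decreasing coefficients. These functions lie in $\mathcal A(2\|\omega\|)$. Truncating the integral and taking Riemann sums proves the second claim. ∎

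Identify $R^2$ with the complex plane, write $\eta=\exp(r+\mathrm i\alpha)$, and let $A=\{1/2\le|\eta|\le2\}$. For a network, let $\Phi(\eta,w)$ denote the output when the values are $o_j=(\ell_j^2+4w_j)^{1/2}$.

**Lemma 4.3.** *There is an absolute constant $C_0\ge1$ with the following property. For each integer $D\ge4$ there is a network from $R^2$ to $R^2$, with rational coefficients and gain at most $C_0D$, such that for all $w$ near $e$:*

(i) *$\Phi(\cdot,w)$ maps $A$ into $A$;*

(ii) *on $A$, its derivative in the coordinates $(r,\alpha)$ differs from $\mathrm{diag}(0,D)$ by at most $1/(2D)$ in the $\ell_\infty$ operator norm.*

*Proof:* Choose smooth functions $\chi,\alpha',\alpha''$ with compact support such that, near $A$, $\alpha'$ is an argument of $\eta$ wherever $\chi\ne0$, and $\alpha''$ is one wherever $\chi\ne1$. Near $A$,
$$(\eta/|\eta|)^D=\chi\exp(\mathrm iD\alpha')+(1-\chi)\exp(\mathrm iD\alpha'').$$

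The right side is a composition of three maps. The first computes $(\chi,\alpha',\alpha'')$. The second passes $\chi$ on and computes the two exponentials. The third forms the combination. Cut off the third map, and the first coordinate of the second, outside a large fixed ball. By Proposition 4.2, the three maps lie in $\mathcal A(O(1))$, $\mathcal A(O(D))$ and $\mathcal A(O(1))$.

A sufficiently accurate network for the composition satisfies (i) and (ii) with room to spare. Both properties survive small changes of $w$ and of the coefficients, and the gain is continuous in the coefficients. ∎

## 5. A problem with a long valley

Fix $D$ and the network of Lemma 4.3. By adding idle units, assume that it has $p\ge40000$ units. Put $\Lambda=D/2$ and $\Gamma=C_0D$. For an integer $k\ge1$, let
$$m=kp,\qquad n=m+2,\qquad n+\sqrt n\le\rho\le4n,\qquad H=\frac{\rho-m}2,\qquad K=H+1 .$$
Then $H>100$.

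From now on, $C$ denotes constants that depend only on the fixed network. We write $a\lesssim b$ for $a\le Cn^Cb$, and $\tilde O(b)$ for a quantity of norm $\lesssim b$. We also take an integer $G\ge C_1n^{C_1}$. The constant $C_1$ is chosen last, so that each term $\tilde O(G^{-1/2})$ below is smaller than any required fixed inverse polynomial in $n$.

The LCP has two *drivers*, indexed by $+$ and $-$, and a *chain* of $k$ copies of the network, called *blocks*. Choose a rational $s_0>0$, of size $O(\log G)$, with $|s_0^2-H|\le1/G$. Define
$$s=\frac{x_++x_-}2,\qquad\xi=\frac{x_+-x_-}{2s},\qquad\zeta=G\Big(1-\frac s{s_0}\Big),\qquad\eta_0=(1,\zeta).$$
Block $i$ has input $\eta_{i-1}$ and output $\eta_i$. In its affine expressions, $o_j$ stands for $x_j+y_j$. The equations of the LCP are
$$y_+=x_+,\qquad y_-=x_-,\qquad y_j=x_j+\ell_j\quad(j=1,\dots,m).$$
Forward substitution gives $y=Mx+q$, where $M$ is unit lower triangular and hence a P-matrix. The size of $(M,q)$ is $\mathrm{poly}(n)\log G$.

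A subscript $c$ denotes the chain part of a vector, and a superscript $(i)$ denotes its part in block $i$.

**Proposition 5.1.** $1+\kappa(M)\le CG^2\Gamma^{2k}$.

*Proof:* Let $y=Mx$, so that all constant terms are dropped, and put $b=\Sigma^+(x)^{1/2}$. Then $|x_\pm|\le b$ and $|\eta_0|\le Gb$.

From $o_j^2=\ell_j^2+4x_jy_j$ we get $|o_j|\le|\ell_j|+2b$. So $o_j$ is within $2b$ of $c_j\ell_j$ for some $c_j\in[-1,1]$. Therefore $|\eta_i|\le\Gamma|\eta_{i-1}|+Cb$, and $|\ell_j|\le CG\Gamma^ib$ in block $i$. Finally, $\Sigma^-(x)\le\frac14\sum\ell_j^2\le CG^2\Gamma^{2k}b^2$. ∎

Let $\bar z$ be an interior point with $x_\pm=s_0$ and $|w_j-1|\le1/G$ along the chain. By Lemma 4.3(i) the arguments $\ell_j$ stay bounded. So the $x_j$ can be chosen in order as multiples of $1/(CG)$, with $C$ an integer, and $\bar z$ is rational of polynomial size.

Define the *valley*
$$\mathcal V=\{z\text{ interior}:\ f(z)\le f(\bar z)+1/G,\ \ |\zeta|\le1\}.$$

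**Proposition 5.2.** *Let $z$ be interior, with $f(z)\le f(\bar z)+1/G$ and $|\zeta|\lesssim1$. Then*
$$f(z)=\rho\ln\rho-2\ln H+\tilde O(1/G),$$
*and $\xi$, $\mu-1$, $w_c-e$ and $w_\pm-H$ are all $\tilde O(G^{-1/2})$.*

*Proof:* Put $W=s^2(1+\xi^2)$ and $\psi(t)=t-1-\ln t\ge0$. Since $\rho\mu=2W+e^Tw_c$ and $\rho=m+2H$,
$$f-\rho\ln\rho+2\ln H=\sum_{j=1}^m\psi\Big(\frac{w_j}\mu\Big)+2H\psi\Big(\frac W{H\mu}\Big)+2\ln\frac{1+\xi^2}{1-\xi^2}+2(H-1)\ln\frac WH .$$
The right side is $\tilde O(1/G)$ at $\bar z$, and so is at most $\tilde O(1/G)$ at $z$. The last term is at least $-\tilde O(1/G)$, because $W\ge s_0^2(1-\zeta/G)^2$. The other terms are nonnegative. Thus every term is $\tilde O(1/G)$, and the claims follow. ∎

For $v=(a,b)\in\Omega_z$, write $v_\pm$ for $a_\pm=b_\pm$. A dot denotes the derivative along $z(e+tv)$ at $t=0$. In particular,
$$\dot\zeta=-\frac{Gs}{2s_0}\big((1+\xi)v_++(1-\xi)v_-\big).\tag{4}$$
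As $\zeta$ is affine, $\dot\zeta$ is also its exact change from $z$ to $z(e+v)$.

Let $S_c$ be the symmetric $m\times m$ matrix defined by $S_cu=\sigma_c(P_z(u,u))$, where $u$ is extended by zeros on the drivers.

**Lemma 5.3.** *Let $z\in\mathcal V$ and $v\in\Omega_z$, and write $\sigma=\sigma(v)$. Then*
$$\|v^{(i)}\|\le C\big(\Lambda^{i-k}\|v\|+\|\sigma_c\|\big),\qquad|\dot\zeta|\le C\big(\Lambda^{-k}\|v\|+\|\sigma_c\|\big),\tag{5}$$
$$\|g^{(i)}\|\lesssim\gamma+\Lambda^{-i}/G.\tag{6}$$
*The eigenvalues of $S_c$ lie in $[1/(Cn),2]$.*

*Proof:* By Proposition 5.2 and Lemma 4.3, all the $\eta_i$ lie in $A$. Let $(r_i,\alpha_i)$ be their coordinates, and put $\nu_i=\max\{|\dot r_i|,|\dot\alpha_i|\}$. As $|\zeta|\le1$, we have $\nu_0=|\dot\alpha_0|\ge|\dot\zeta|/2$. The derivative of $\ln w_j$ is $\sigma_j$, so
$$|\dot r_i|,\ \ |\dot\alpha_i-D\dot\alpha_{i-1}|\ \le\ \frac{\nu_{i-1}}{2D}+C\|\sigma^{(i)}\| .$$
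The logarithms of the variables of block $i$ are smooth functions of $(\eta_{i-1},w^{(i)})$ on a fixed compact set, and $\eta_i$ is affine in these variables. Hence
$$\|v^{(i)}\|\le C(\nu_{i-1}+\|\sigma^{(i)}\|),\qquad\nu_k\le C\|v\| .$$

Take positive weights $\omega_0,\dots,\omega_k$ whose consecutive ratios lie in $[1/\Lambda,\Lambda]$. Put $\nu=\max_i\nu_i/\omega_i$ and $b=\max_i\|\sigma^{(i)}\|/\omega_i$. For $i\ge1$, the first display gives
$$|\dot r_i|/\omega_i\le\nu/4+Cb,\qquad|\dot\alpha_{i-1}|/\omega_{i-1}\le3\nu/4+Cb .$$
Therefore
$$\nu\le C\big(b+|\dot\alpha_k|/\omega_k\big).\tag{7}$$
The choice $\omega_i=\Lambda^{i-k}\|v\|+\|\sigma_c\|$ proves (5).

On the $(m+1)$-dimensional subspace of $\Omega_z$ where $v_+=v_-$, the map $v\mapsto(\dot\alpha_k,\sigma_c)$ is injective by (7) and (4). It is therefore bijective. For a unit $j$ in block $i$, let $v^j$ be the vector in this subspace with $\dot\alpha_k=0$ and with $\sigma_c$ equal to the $j$th unit vector. The weights $\omega_l=\Lambda^{-|l-i|}$ give
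$$\|v^j\|\le C,\qquad|v^j_\pm|\le C\Lambda^{-i}/G .$$
Now $d^Tv^j=h^Tv^j=g_j+2(g_++g_-)v_+^j$, which proves (6).

Finally, for $u\in R^m$,
$$\|u\|^2=(u,u)^T\sum_ju_jv^j\le C\sqrt m\,\|u\|\,\|P_z(u,u)\| .$$
Since $u^TS_cu=\|P_z(u,u)\|^2\le2\|u\|^2$, the last claim follows. ∎

Let $v^\circ\in\Omega_z$ be the unit vector, supported on the drivers, for which $(v_+^\circ,v_-^\circ)$ is a positive multiple of $(1-\xi,-1-\xi)$. Moving along $v^\circ$ changes $\xi$ and leaves $s$ and the chain fixed. The zigzag will take place in this direction.

Let $B=I-ee^T/\rho$, of order $m$. Its eigenvalues lie in $[1/\rho,1]$.

**Proposition 5.4.** *Let $z\in\mathcal V$. Then $|\xi|\le\gamma\lesssim G^{-1/2}$. The restriction $\mathcal H$ of $\phi_z''(0)$ to $\Omega_z$ has the form*
$$\mathcal H=Kv^\circ v^{\circ T}+\mathcal H',\qquad-I\preceq\mathcal H'\preceq3I.\tag{8}$$

*Proof:* By (4) and (5), every $v\in\Omega_z$ satisfies
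$$|v_++v_-|\le C\big(\Lambda^{-k}\|v\|+\|\sigma_c\|\big)/G+|\xi|\,\|v\|.\tag{9}$$
Let $\|v\|=1$. Then $v_++v_-$, $g_c$ and $g_\pm-(H-1)$ are $\tilde O(G^{-1/2})$. So $h^Tv=\tilde O(G^{-1/2})$, which bounds $\gamma$.

Up to errors of the same order, $v^Tv^\circ=2v_+$, and the right side of (1) equals
$$8Hv_+^2-4(H-1)v_+^2+\sigma_c^TB\sigma_c .$$
As $0\le\sigma_c^TB\sigma_c\le2$, this proves (8).

With $s$ and the chain fixed, $\partial f/\partial\xi=4s^2\xi/\mu+4\xi/(1-\xi^2)$. The corresponding vector of $\Omega_z$ has norm at most 3. Thus $4|\xi|\le3\gamma$. ∎

## 6. The core of the lower bound

In this section $\sigma=\sigma(d)$, and
$$\theta=(\sigma_c^TB\sigma_c)^{1/2},\qquad\gamma_*=\Lambda^{-k}/G .$$
The number $\theta$ measures how much the direction $d$ changes the products $w_j$ along the chain. Superscripts $-$ and $+$ refer to the previous and the next iterate. We first show that short steps keep $\theta$ of second order.

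**Lemma 6.1.** *Let $z\in\mathcal V$ and $z^+=z(e-td)$, where $1/(2\rho+4)\le t\le1/2$. Then*
$$\theta^+\le\Big(1-\frac1{Cn^3}\Big)\theta+\tilde O(\gamma^2+\gamma_*^2).$$

*Proof:* The vector $(e-td)(h-d)$ is orthogonal to $\Omega_{z^+}$. Subtracting it from $h^+$ gives
$$d^+=P_{z^+}(d+R-t\,d\,d),\qquad\text{where }R=h^+-h+t\,d\,h .$$
For every index $j$, including the drivers,
$$g_j^+-g_j=-t(1+g_j)(\sigma_j-\pi^T\sigma)+\tilde O(\gamma^2).\tag{10}$$
Thus $\|R\|\lesssim\gamma$, and $d^+=d+P_zR+\tilde O(\gamma^2)$.

Put $E=\gamma^2+\gamma\gamma_*+\theta G^{-1/2}$. By (9) and $|\xi|\le\gamma$, we have $|d_++d_-|\lesssim E$. Since $g^T\sigma=\gamma^2$,
$$\pi^T\sigma=(\gamma^2+e^T\sigma)/\rho=e^T\sigma_c/\rho+\tilde O(E).$$
So (10) and $\|g_c\|\lesssim G^{-1/2}$ give $g_c^+-g_c=-tB\sigma_c+\tilde O(E)$. By (5) and (6), the part of the product $d\,h$ in block $i$ has norm
$$\lesssim(\Lambda^{i-k}\gamma+\theta)(\gamma+\Lambda^{-i}/G)\lesssim E .$$
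Hence the chain part of $R$ is $-t(B\sigma_c,B\sigma_c)+\tilde O(E)$.

On each driver, the $x$- and $y$-components of $R$ have a common value $R_\pm$. We have $|g_+-g_-|\lesssim|\xi|\le\gamma$, so (10) gives $|R_++R_-|\lesssim\theta+E$. Split the driver part of $R$ orthogonally into a multiple of $v^\circ$ and a vector $R'$, for which $(R'_+,R'_-)$ is proportional to $(1+\xi,1-\xi)$. Then $\|R'\|\lesssim\theta+E$.

The multiple of $v^\circ$ is fixed by $P_z$ and contributes nothing to $\sigma_c$. By (4) and (5), $\|P_zR'\|\lesssim\|R'\|/G\lesssim E$. Altogether,
$$\sigma_c^+=(I-tS_cB)\sigma_c+\tilde O(E).$$
The eigenvalues of $B^{1/2}S_cB^{1/2}$ lie in $[1/(Cn^2),2]$. So $I-tS_cB$ contracts the $B$-norm by a factor $1-1/(Cn^3)$. The term $\tilde O(\theta G^{-1/2})$ is absorbed in this factor. ∎

Call $z\in\mathcal V$ *oblique* if $|d^Tv^\circ|\ge\gamma/5$.

**Proposition 6.2.** *At an oblique point, exact line search gives $1/(K+4)\le t\le1/2$.*

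*Proof:* By (9), the numbers $d_+$ and $d_-$ have opposite signs and absolute values at least $\gamma/11$. Positivity therefore requires $t\gamma\le11$. By (5), $|\zeta|\le C$ on the whole feasible part of the ray. In particular, $x^Ty$ is bounded away from zero there, and $f$ attains its minimum.

Proposition 5.2 applies to any minimizer. It shows that the relative changes of $x_\pm$ are $\tilde O(G^{-1/2})$, so $t\gamma\lesssim G^{-1/2}$. Stationarity now gives
$$1/t=\mathcal H[d,d]/\gamma^2+\tilde O(G^{-1/2}).$$
By (8), the first term on the right lies between $K/25-1\ge3$ and $K+3$. ∎

For a step from $z$ to $z^+$, define
$$\beta=\frac{\gamma^+}{t\gamma}.$$
For Euclidean steepest descent on a quadratic function, this quantity never decreases [1]. For a general function, the same argument loses a relative amount of order $\gamma$ in each step. That loss would be fatal here, because the sum of the $\gamma$'s is exponentially large. The next lemma shows that on our problem the first-order loss cancels.

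**Lemma 6.3.** *Let exact line search lead from an oblique point $z^-$ to $z\in\mathcal V$, and suppose that $\beta^-\ge K/4$. Then $z$ is oblique, and the next exact line search satisfies*
$$\beta\ge\beta^-\big(1-\tilde O(E')\big),\qquad\text{where }E'=\theta^-+\theta+\gamma^2+\gamma_*^2 .$$

*Proof:* By (3), Proposition 6.2 and the hypothesis on $\beta^-$, we have $\gamma\lesssim\gamma^-\lesssim\gamma$. Write $z^-=z(e-u)$. Then $u\in\Omega_z$ and
$$\frac u{e-u}=-t^-d^-,\qquad u=-t^-d^-+\tilde O(\gamma^2).$$
Let $\phi=\phi_z$, $T=\phi'''(0)$ and $J[v,v',v'']=\sum_iv_iv_i'v_i''$.

Exactness of the previous search means that $\phi'(0)[u]=d^Tu=0$. So, by (2),
$$\phi'(-u)[d]=-\frac1{t^-}\sum_i\frac{u_id_i}{(1-u_i)^2}=-\frac2{t^-}J[u,u,d]+\tilde O(\gamma^4).$$
Expanding the left side at zero, where $\phi'(0)[d]=\gamma^2$, yields
$$\mathcal H[u,d]=\gamma^2+\tfrac12T[u,u,d]+\frac2{t^-}J[u,u,d]+\tilde O(\gamma^4).\tag{11}$$
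In particular, $\mathcal H[u,d]=\gamma^2+\tilde O(\gamma^3)$. Divide by $\|u\|\gamma$ and use (8) to obtain
$$\beta^-\le K|d^Tv^\circ|/\gamma+4 .$$
Since $1/4-4/K>1/5$, the point $z$ is oblique, and Proposition 6.2 applies to $t$.

We next estimate the cubic terms. Consider the subspace
$$Z=\{(a,b)\in R^{2n}:\ a_c+b_c=0,\ \ a_+=b_+=-a_-=-b_-\}.$$
The form $J$ vanishes on $Z\times Z\times Z$. If $\pi_+=\pi_-$, then $\phi$ is even on $Z$, and $T$ vanishes there as well. In general $|\pi_+-\pi_-|\lesssim|\xi|\le\gamma$, so the restriction of $T$ to $Z$ has norm $\tilde O(\gamma)$.

By (9), applied at $z^-$ and at $z$, both $u$ and $d$ are within $\tilde O(E')$ of $Z$. Consequently, $T$ and $J$ are $\tilde O(\gamma^2E')$ on every triple formed from $u$ and $d$.

Now (2), Taylor's formula and (11) give
$$(d^+)^T\frac u{e-td}=\phi'(-td)[u]=-t\mathcal H[u,d]+\tfrac12t^2T[u,d,d]+\tilde O(\gamma^4)=-t\gamma^2\big(1+\tilde O(E')\big).$$
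Also,
$$\Big\|\frac u{e-td}\Big\|^2=\|u\|^2+2tJ[u,u,d]+\tilde O(\gamma^4),\qquad(t^-\gamma^-)^2=\|u\|^2+2J[u,u,u]+\tilde O(\gamma^4).$$
Hence $\|u/(e-td)\|=t^-\gamma^-(1+\tilde O(E'))$. The Cauchy–Schwarz inequality gives
$$\gamma^+t^-\gamma^-\ge t\gamma^2\big(1-\tilde O(E')\big),$$
which is the claim. ∎

## 7. Choosing the initial point

**Proposition 7.1.** *There is a rational oblique point $z^0$, of size polynomial in $n$ and $\log G$, at which $\zeta=0$, $\gamma\lesssim1/G$, and exact line search gives $\beta\ge K/3$.*

*Proof:* At $\bar z$ we have $\xi=0$, $g_+=g_-$ and $g_c=\tilde O(1/G)$. So the projected gradient $\bar d$ is orthogonal to $v^\circ$, and its norm $\bar\gamma$ is $\tilde O(1/G)$ by (9).

Proposition 2.3 gives $\bar\gamma^2\ge\lambda^\circ/\rho$. By Proposition 5.1, there is therefore a rational $\xi_0$ of polynomial size with $|2K\xi_0/\bar\gamma-1|\le0.01$. Put
$$z^0=\bar z(e+2\xi_0v^\circ).$$
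Thus $x_\pm^0=s_0(1\pm\xi_0)$, while the chain is unchanged. We have $\zeta=0$ and $f(z^0)-f(\bar z)=\tilde O(G^{-2})$, so $z^0\in\mathcal V$.

By (3) and (8),
$$d(z^0)=\bar d+2\xi_0\mathcal Hv^\circ+\tilde O(\bar\gamma^2),$$
and this is within $0.05\bar\gamma$ of $\bar d+\bar\gamma v^\circ$. Hence, at $z^0$, we have $\gamma\lesssim1/G$, and the angle between $d$ and $v^\circ$ is between $42^\circ$ and $48^\circ$. In particular, $z^0$ is oblique.

Now evaluate all quantities at $z^0$. By Proposition 6.2 and (3), $d^+=d-t\mathcal Hd+\tilde O(\gamma^2)$. By (8), the component of $\mathcal Hd$ orthogonal to $d$ has norm at least $(0.49K-3)\gamma$. Thus $\beta\ge0.49K-4\ge K/3$. ∎

## 8. The number of iterations

Start either algorithm at $z^0$, and let $N$ be the first index with $z^N\notin\mathcal V$. In proving lower bounds on $N$ we may assume that it is finite. Since $f$ does not increase, $|\zeta_N|>1$.

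**Lemma 8.1.** *For the gradient algorithm, with either step rule, $G\Lambda^{2k}\lesssim N$.*

*Proof:* We may assume that $N\le G\Lambda^{2k}$, so that $N\gamma_*^2\le1/G$. Fact 2.1 and Proposition 5.2, together with Proposition 5.4 for the last term, give
$$\sum_{l<N}\gamma_l^2\lesssim1/G.\tag{12}$$
Let $l<N$, and suppose that $t_0,\dots,t_{l-1}$ lie in the range required by Lemma 6.1. Summing that lemma, and using (12) and $\theta_0\le\sqrt2\gamma_0$, gives
$$\sum_{i\le l}\theta_i\lesssim1/G,\tag{13}$$
with constants independent of $l$. The predetermined step equals $1/(2\rho+4)$ throughout $\mathcal V$, so for that rule (13) holds with $l=N-1$.

For exact line search, we show by induction that $z^l$ is oblique and $\beta_l\ge K/4$ for all $l<N$. Proposition 7.1 covers $l=0$. Suppose that the claim holds for all indices below $l$. Then Proposition 6.2 gives (13). Apply Lemma 6.3 at $z^1,\dots,z^l$. It shows that $z^l$ is oblique, and by (12) and (13) the relative losses add up to $\tilde O(1/G)$. Hence
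$$\beta_l\ge\beta_0\big(1-\tilde O(1/G)\big)\ge K/4 .$$
This completes the induction.

With either rule, therefore, all the steps are at most $1/2$, and (13) holds with $l=N-1$. By (5), (12) and the Cauchy–Schwarz inequality,
$$1<|\zeta_N|\lesssim\sum_{l<N}(\Lambda^{-k}\gamma_l+\theta_l)\lesssim\Lambda^{-k}\sqrt{N/G}+1/G .$$
The last term is negligible by the choice of $G$, and the claim follows. ∎

**Lemma 8.2.** *For the Newton algorithm, $\sqrt G\,\Lambda^{2k}\lesssim N$.*

*Proof:* Consider a step $v=(a,b)$ from a point of $\mathcal V$. By Proposition 5.2,
$$-t/2\le v_\pm\le-t/3,\qquad\|\sigma_c(v)\|\lesssim tG^{-1/2}.$$
Positivity gives $t<3$, and then $-1<v_i\le2$ for all $i$. By (4) and (5), $Gt/4\le\dot\zeta\lesssim1$. It follows that $\zeta_N\lesssim1$ and $\sum_{l<N}t_l\lesssim1/G$. In particular, Proposition 5.2 applies at $z^N$.

For $-1<a\le2$ we have $\ln(1+a)\le a-a^2/6$. So each step changes $\ln w_j$ by at most $\sigma_j-(a_j^2+b_j^2)/6$. Along the chain, the total change of $\ln w_j$ is $\tilde O(G^{-1/2})$, and the sum of the $|\sigma_j|$ is $\tilde O(G^{-3/2})$. The driver components contribute $O(\sum t_l^2)$ to the squared lengths of the steps. Therefore the steps $v^l$ satisfy
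$$\sum_{l<N}\|v^l\|^2\lesssim G^{-1/2}.$$
Now (5) gives $1<\zeta_N\lesssim\Lambda^{-k}\sqrt N\,G^{-1/4}+G^{-3/2}$. ∎

We can now state the lower bound.

**Theorem 8.3.** *For every $\delta\in(0,1)$ there are constants $p$, $C_1$ and $\Gamma>1$ with the following property. Let $k\ge1$, $n=kp+2$ and $n+\sqrt n\le\rho\le4n$, and let $G\ge C_1n^{C_1}$ be an integer. There exist an LCP of order $n$ with a unit lower triangular matrix, and an interior point $z^0$, both rational and of size polynomial in $n$ and $\log G$, such that*
$$1+\kappa(M)\le C_1G^2\Gamma^{2k},\qquad f(z^0)\le\rho\ln n,\qquad x_j^0y_j^0\ge\frac{(x^0)^Ty^0}{5n},\qquad(x^0)^Ty^0>2 .$$
*To reduce $x^Ty$ by one percent from $z^0$, the gradient algorithm, with the predetermined step or with exact line search, needs at least*
$$\frac{G\,\Gamma^{(2-\delta)k}}{C_1n^{C_1}}$$
*iterations. The same holds for the Newton algorithm, with $\sqrt G$ in place of $G$ in this bound.*

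*Proof:* Choose $D$ so large that $\Lambda=D/2\ge(C_0D)^{1-\delta/2}=\Gamma^{1-\delta/2}$. Throughout $\mathcal V$ we have $x^Ty=\rho(1+\tilde O(G^{-1/2}))$. Propositions 5.1, 5.2 and 7.1 and Lemmas 8.1 and 8.2 give every claim except the bound on $f(z^0)$.

Multiply $q$ and $z^0$ by $1/8$. Both algorithms commute with this scaling, and the initial gap becomes about $\rho/64>2$. The initial potential becomes at most
$$\rho\ln\rho-2(\rho-n)\ln8\le\rho\ln n,$$
since $\rho\ln(\rho/n)\le4(\rho-n)$. ∎

Two choices of the parameters are of particular interest.

- Take the smallest admissible $G$ and let $k$ grow. The problems have size polynomial in $n$, and for large $k$ both algorithms need at least $\max\{2^{\Omega(n)},(1+\kappa)^{1-\delta}\}$ iterations. Since $\delta$ is arbitrary, no bound of the form $\mathrm{poly}(L,\log(1/\epsilon))\,(1/\lambda^\circ)^a$ with $a<1$ holds for either algorithm from all such initial points. Here $L$ is the input size.
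- Take $k=1$ and let $G$ grow. The order is fixed, $L=O(\log G)$, and both algorithms need $2^{\Omega(L)}$ iterations.

Finally, fix either step rule for the gradient algorithm, and let $\epsilon=1$. Denote by $\mathcal N(n,\kappa)$ the largest number of iterations over all P-matrix problems of order $n'\le n$ and handicap at most $\kappa$, with $\rho=2n'$ and $f(z^0)\le\rho\ln n'$.

**Theorem 8.4.** *For every $\delta\in(0,1)$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $\kappa\ge2$,*
$$c\min\{\kappa^{1-\delta},\ 2^{cn}\sqrt\kappa\}\ \le\ \mathcal N(n,\kappa)\ \le\ \min\{O(n(n+\kappa)\log n),\ 2^{O(n)}\sqrt\kappa\log\kappa\}.$$

*Proof:* The upper bound is Theorem 3.3. For the lower bound, let $n_0=p+2$ and $G_k=\lfloor\Gamma^{-k}\sqrt{\kappa/C_1}\rfloor$. Call $k\ge1$ admissible if
$$kp+2\le n\qquad\text{and}\qquad G_k\ge C_1(kp+2)^{C_1}.$$
If no $k$ is admissible, then $\kappa$ is bounded by a constant, and the claim follows from $\mathcal N\ge1$.

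Otherwise take the largest admissible $k$. Theorem 8.3, with $G=G_k$, gives
$$\mathcal N(n,\kappa)\ge\sqrt\kappa\,\Gamma^{(1-\delta)k}/(Ck^C).$$
If $k+1$ violates the first condition, then $k=\Omega(n)$, and the right side is at least $c\,2^{cn}\sqrt\kappa$. If it violates the second, then $\Gamma^k\ge\sqrt\kappa/(Ck^C)$. Since also $k=O(\log\kappa)$, the right side is at least $\kappa^{1-\delta/2}/(C\log^C\kappa)\ge c\,\kappa^{1-\delta}$. ∎
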